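\documentclass[a4paper,12pt,leqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\eps}{\varepsilon}

\title{Approximate fitting of finite location-scale mixtures with a
piecewise Gevrey kernel: quasi-polynomial time with one singular point,
NP-hardness with two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We classify kernels on the line by the cost of fitting location-scale
mixtures with $M$ components, where $M$ is part of the input. The kernel is
assumed to be efficiently computable and piecewise Gevrey, with regular
tails. If it has at most one singular point, a mixture with $M+1$ components
whose log likelihood is at least the constrained $M$-component maximum minus
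$\eps$ can be computed, even under an exponentially small bound on the
scales. The time is quasi-polynomial in $M$, $1/\eps$, the sample size $n$
and the spread of the data. If the kernel has two or more singular points,
the task is NP-hard, even with $M^d$ extra components and error $n^d$, for
any $0<d<1$. The same dichotomy holds for fitting a histogram in $L_1$, where
the algorithm needs no extra component.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $U(l,r)$ be the uniform density on $[l,r)$, and look at the identity
$$
 \tfrac13U(-1,1)+\tfrac23U(-2,2)=\tfrac12U(-2,1)+\tfrac12U(-1,2).
$$
Both sides rise by $1/6$ at $-2$ and $-1$, and fall by $1/6$ at $1$ and $2$.
The density shows where components begin and where they end, but not which
beginning belongs to which end. Tanaka and Takemura (2005) quote this example
from Everitt and Hand (1981) and show that the ambiguity does no harm to
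consistency. If $M$ is the least number of components that represent the true
density, the maximum likelihood estimator with scales at least $\exp(-n^d)$,
$0<d<1$, is strongly consistent. Tanaka and Takemura (2006) extend this to
bounded kernels under mild conditions. For consistency, then, the normal,
Student and uniform kernels behave alike.

These theorems require a value of the likelihood close to the global maximum,
or at least comparable with its value at the truth. For which kernels can the
global maximum be approached by computation? A grid search takes time
exponential in $M$. The example suggests that for the uniform kernel a
combinatorial search over pairings cannot be avoided. It does not tell us
whether the cause is discontinuity, compact support or the exact failure of
identifiability.

None of the three is needed. Within a broad class of kernels we prove that
the deciding quantity is the \emph{number} of points at which the kernel is
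not smooth. With at most one such point, approximate fitting takes
quasi-polynomial time on data of polynomial spread; in the case of the
likelihood we use one additional component of negligible weight. With two or
more, however mild they are, the same tasks are NP-hard. The discontinuous
exponential density falls on the easy side, as do the normal and Laplace
densities. Huber's least favourable density is normal in the middle and
Laplace in the tails, and it is positive, log-concave and continuously
differentiable. It falls on the hard side.

Earlier work treats particular kernels. Li and Schmidt (2015) fit univariate
normal mixtures in $L_1$ in time
$(M\log(1/\eps))^{O(M^4)}+\tilde O(M/\eps^2)$, with no bound on the
parameters, and their method extends to Laplace and exponential mixtures. The
fast estimators of Acharya et al.\ (2017) and Compton and Li (2026) return
piecewise polynomials rather than mixtures. Polyanskiy and Sellke (2025)
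compute the nonparametric estimator for normal location mixtures, which solves
a concave problem. On the negative side, Tosh and Dasgupta (2018) prove
hardness for multivariate spherical normal mixtures. Baatar et al.\ (2005)
prove that writing a step function exactly as a positive combination of the
fewest interval indicators is NP-hard, which is the exact version of our
problem for the uniform kernel. We know of no earlier classification of
kernels.

Our algorithm combines the compression of distant interactions, as in
Greengard and Rokhlin (1987), with dynamic programming over all boundary
states, as in Arora (1998). Most of the work lies in the hardness proof. We
regard the singular points of a mixture as projections of its mixing
distribution, as in discrete tomography (Gardner, Gritzmann and Prangenberg
(1999)). Two projections encode a triangle decomposition problem of the kind
studied by Holyer (1981) and Colbourn (1984). An averaging device, related to
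Prouhet's construction of sets with equal power sums, hides the solution from
the other projections and from the smooth part of the density.

Section \ref{sec:prelim} describes the kernels. The theorems are stated in
Section \ref{sec:main}, and their limits are discussed in Section
\ref{sec:disc}. Appendices \ref{app:upper} and \ref{app:lower} contain the
proofs.

\section{Preliminaries on kernels and computation}
\label{sec:prelim}

The kernel is a fixed right continuous probability density $\phi$ on
$\mathbb R$.

\begin{description}
\item[Condition 1.] There are $C_0\ge1$, $\beta>0$ and $\gamma\ge1$ such
that, outside a finite set, $\phi$ is infinitely differentiable and
$$
 |\phi^{(k)}(t)|\le C_0^{k+1}(k!)^\gamma(1+|t|)^{-1-\beta-k},
 \qquad k=0,1,\ldots
$$
\end{description}
This is what we mean by piecewise Gevrey with regular tails. It implies that
every derivative has one-sided limits everywhere.

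\begin{definition}
A point $\xi$ is singular if $\phi^{(k)}(\xi+)\ne\phi^{(k)}(\xi-)$ for some
$k\ge0$. The least such $k$ is its order, and the corresponding difference
$\phi^{(k)}(\xi+)-\phi^{(k)}(\xi-)$ is its jump. The singular points are
denoted by $\xi_1,\ldots,\xi_s$, numbered so that their orders satisfy
$r_1\le\cdots\le r_s$. Their jumps are $J_1,\ldots,J_s$.
\end{definition}

When $s=1$ we shift the kernel so that $\xi_1=0$. This changes neither the
family of mixtures nor their scales.

\begin{description}
\item[Condition 2.] The points $\xi_i$, and the distribution function of
$\phi$ at a rational argument, can be computed to $k$ binary places in time
polynomial in $k$ and the length of the argument.
\end{description}

The following kernels, with rational shape parameters, satisfy both
conditions. Cauchy's estimates give $\gamma=2$ for the Gumbel density and
$\gamma=1$ for the others.
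\begin{center}
\begin{tabular}{|c|l|}\hline
$s=0$ & normal, Student, logistic, Gumbel\\\hline
$s=1$ & Laplace, exponential, half-normal, two-piece normal, Pareto\\\hline
$s\ge2$ & uniform, triangular, Epanechnikov, doubly truncated normal, Huber\\\hline
\end{tabular}
\end{center}

Put $\phi_{a,b}(x)=b^{-1}\phi((x-a)/b)$ for $b>0$. The singular points of this
component are $a+b\xi_i$. Its total variation is $O(1/b)$, and away from its
singular points
\begin{equation}\label{eq:der}
 |\phi_{a,b}^{(k)}(x)|\le C_0^{k+1}(k!)^\gamma\,
 b^\beta(b+|x-a|)^{-1-\beta-k}.
\end{equation}
Let $\Theta(M,c)$ be the set of parameters $\theta$ of the mixtures
$f(x;\theta)=\sum_m\alpha_m\phi_{a_m,b_m}(x)$ that have at most $M$ components
and all $b_m\ge c$. The log likelihood is
$\ell_n(\theta)=\sum_{i=1}^n\log f(x_i;\theta)$.

Data have \emph{spread} at most $R$ if they lie in $[-R,R]$ and distinct
values differ by at least $1/R$. Ties are allowed, and $R\ge1$. A
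\emph{histogram} is a nonnegative step function with finitely many steps and
integral at most one. Its spread is that of its breakpoints. All numerical
inputs and outputs are rational. Quasi-polynomial in $N$ means at most
$\exp\{(\log N)^{O(1)}\}$. We call a task NP-hard if an NP-complete problem
can be decided in polynomial time with a call to any procedure that performs
the task. We use the following fact.

\begin{thm}[Garey, Johnson and Stockmeyer (1976)]
It is NP-complete to decide whether a graph has a proper vertex colouring with
three colours.
\end{thm}

\section{Main results}
\label{sec:main}

\begin{thm}\label{thm:upper}
Assume Conditions 1 and 2, and let $s\le1$. For $0<\eps<1$, each task below
can be performed deterministically in time $\exp\{O(\log^{\gamma+2}N)\}$ times
a polynomial in the length of the input.
\begin{enumerate}
\item[(i)] Given $n$ observations of spread at most $R$, and given $M$, $\eps$
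and $0<c\le R$, find $\hat\theta\in\Theta(M+1,c)$ with
$$
 \ell_n(\hat\theta)\ge\sup_{\theta\in\Theta(M,c)}\ell_n(\theta)-\eps .
$$
Here $N=2nMR/\eps$.
\item[(ii)] Given a histogram $g$ of spread at most $R$, and given $M$ and
$\eps$, find $\hat\theta\in\Theta(M,0)$ with
$$
 \|f(\cdot;\hat\theta)-g\|_1\le
 \inf_{\theta\in\Theta(M,0)}\|f(\cdot;\theta)-g\|_1+\eps .
$$
Here $N=2MR/\eps$.
\end{enumerate}
\end{thm}

The bound $c$ affects the time only through the number of its digits, so a
bound of size $\exp(-n^d)$ costs only a polynomial factor.

\begin{thm}\label{thm:lower}
Assume Conditions 1 and 2, and let $s\ge2$. Fix $0<d<1$ and $B\ge1$. Each
task below is NP-hard.
\begin{enumerate}
\item[(i)] Given $n$ observations of spread at most $n^2$, and given $M\le n$,
find $\hat\theta\in\Theta(M+M^d,\exp(-n^d))$ with
$$
 \ell_n(\hat\theta)\ge\sup_{\theta\in\Theta(M,1/2)}\ell_n(\theta)-n^d .
$$
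\item[(ii)] Given a histogram $g$ of spread at most $R$, with $M$, $R$ and
$1/\eps$ written in unary, find $\hat\theta\in\Theta(M+M^d,0)$ with
$$
 \|f(\cdot;\hat\theta)-g\|_1\le
 B\inf_{\theta\in\Theta(M,0)}\|f(\cdot;\theta)-g\|_1+\eps .
$$
\end{enumerate}
\end{thm}

A procedure for a task of Theorem \ref{thm:upper} also performs the
corresponding task of Theorem \ref{thm:lower}; in (i), any $c$ between
$\exp(-n^d)$ and $1/2$ may be used. Hence, under Conditions 1 and 2, and
unless every problem in NP can be solved in quasi-polynomial time,
\emph{each task of Theorem \ref{thm:upper} has a quasi-polynomial algorithm if
and only if the kernel has at most one singular point.}

The same boundary appears in robust estimation from a random sample. For a
density $f_0$, let $\Delta$ be its $L_1$ distance from the mixtures of at most
$M$ components with $|a_m|,b_m,1/b_m\le R$.

\begin{prop}\label{prop:stat}
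Assume Conditions 1 and 2. If $s\le1$, then from polynomially many independent
observations from any density $f_0$, and in quasi-polynomial time, both in
$MR/\eps$, one can find $\hat\theta\in\Theta(M,0)$ such that
$\|f(\cdot;\hat\theta)-f_0\|_1\le3\Delta+\eps$ with probability at least
$0.9$. If $s\ge2$, no quasi-polynomial procedure achieves this, even with $3$
replaced by any constant, unless every problem in NP has a randomized
quasi-polynomial algorithm.
\end{prop}

\begin{proof}
Let $s\le1$, and let $\Pi$ average a function over equal bins in a bounded
interval and set it to zero elsewhere. By (\ref{eq:der}) and the bound on the
variation, polynomially many bins give $\|f-\Pi f\|_1\le\eps/5$ for every
mixture $f$ in the definition of $\Delta$. With polynomially many
observations, the empirical histogram $g$ satisfies
$\|g-\Pi f_0\|_1\le\eps/5$ with probability at least $0.9$. As $\Pi$ is a
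contraction, $\|f-g\|_1\le\|f-f_0\|_1+2\eps/5$. Theorem \ref{thm:upper}(ii)
with accuracy $\eps/5$ gives a mixture $\hat f$ with
$$
 \|\hat f-f_0\|_1\le2\|f-g\|_1+\eps/5+\|f-f_0\|_1\le3\|f-f_0\|_1+\eps .
$$
The case $s\ge2$ is proved in Appendix \ref{app:end}.
\end{proof}

\section{Some discussions}
\label{sec:disc}

The reason for the dichotomy can be seen by cutting the line at a point. If a
component has only one singular point, we assign it to the side on which that
point lies. Its effect on the other side is smooth, and the total effect of
any number of such components has a short description. A component with two
singular points can carry fine detail on both sides. This is enough to encode
an arbitrary graph.

The extra component in Theorem \ref{thm:upper}(i) only keeps the fitted
density from being extremely small at an observation. We have not shown that
it can be omitted, nor that the dependence on the spread can be removed. The
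algorithm is meant as a complexity bound and is not practical. Condition 1
excludes singularities of fractional order, such as that of a gamma density
with nonintegral shape.

Theorem \ref{thm:lower} is a worst-case statement. The hard data follow a
density that is very close to an $M$-component mixture but need not equal
one, and $M$ grows as a power of $n$. There is therefore no conflict with the
consistency theorems, in which $M$ is fixed. We do not classify the kernels
for samples drawn exactly from the model.

\appendix
\section{Appendix: Proof of the upper bound}
\label{app:upper}

Here $s\le1$, so a component can be singular only at its location $a$.
``Polynomial'' means bounded by a fixed power of $N$, and $C$ denotes
constants depending on the kernel. Let $z_1<\cdots<z_m$ have spread at most
$P\ge2$, and put $z_0=-\infty$ and $z_{m+1}=\infty$.

\begin{lem}\label{lem:net}
For $0<\eta<1$ one can list, in time $\exp\{O(\log^{\gamma+2}(P/\eta))\}$, a
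set $\mathcal Y\subset\mathbb Q^m$ that contains $0$ and has the following
property. Let $0\le i\le m$. Let $f^-$ and $f^+$ be nonnegative combinations,
of total weight at most $2$, of components with scales at least $1/P$. Suppose
that the locations in $f^-$ are at most $z_{i+1}$ and those in $f^+$ are at
least $z_i$. Then
$$
 \bigl(f^+(z_1),\ldots,f^+(z_i),f^-(z_{i+1}),\ldots,f^-(z_m)\bigr)
$$
is within $\eta$, in every coordinate, of a member of $\mathcal Y$.
\end{lem}

\begin{proof}
Coordinates $i$ and $i+1$ are at most $CP$, and we round them directly. For
$D\ge1/P$ and $x\ge z_{i+1}+D$, (\ref{eq:der}) bounds the $j$th derivative of
$f^-$ by $2C_0^{j+1}(j!)^\gamma D^{-1-j}$.

Take $k=\lceil C\log(P/\eta)\rceil$. Cover the range $[1/P,2P]$ of $x-z_{i+1}$
by $O(k^{\gamma-1}\log P)$ intervals of the form
$[D,\,D+D/(2C_0k^{\gamma-1})]$. After such an interval is rescaled to $[0,1]$,
the $j$th derivative divided by $j!$ is at most $2C_0P2^{-j}$ for $j\le k$.
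So the Taylor polynomial of degree $k-1$, with coefficients rounded to
multiples of $\eta/(2k)$, is within $\eta$ of $f^-$. The function $f^+$ is
treated symmetrically. Altogether there are $O(k^{\gamma+1})$ coefficients,
each with $(P/\eta)^{O(1)}$ possible values. We list all choices for all $i$.
\end{proof}

Now let $P$ and an integer $W$ be polynomial. Let $\mathcal D$ be a polynomial
list of weighted components $\alpha\phi_{a,b}$, with $b\ge1/P$ and $\alpha$ a
multiple of $1/W$. A \emph{selection} consists of a sum $F$ of members of
$\mathcal D$, with repetition allowed, and a reserved weight $w_j\ge0$ at each
$z_j$, also a multiple of $1/W$. The number of summands plus the number of
positive $w_j$ must be at most $M$. The total of all weights must not exceed a
prescribed bound, which is at most $2$.

\begin{lem}\label{lem:dp}
Let $U_j(y,w)$ be efficiently computable and Lipschitz in $y$ with a
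polynomial constant. A selection that maximizes $\sum_jU_j(F(z_j),w_j)$ to
within $\eps/4$ can be found in the time stated in Theorem \ref{thm:upper}.
\end{lem}

\begin{proof}
Take $\eta$ to be a small inverse polynomial, and compute the values of the
members of $\mathcal D$ at the $z_j$ to within $\eta$. Condition 2 permits
this, by difference quotients taken away from the singular point.

A state consists of an index $0\le i\le m$, a vector $y\in\mathcal Y$, and the
count and weight used so far. For $j>i$, the number $y_j$ stands for the
contribution at $z_j$ of the components already chosen. For $j\le i$ it stands
for the contribution of those still to be chosen. There are two moves from $y$
to $y'$, and both update the count and the weight within their limits.
\begin{itemize}
\item Choose $\psi\in\mathcal D$ and keep $i$. With the computed values of
$\psi$, we require $|y_j'-y_j-\psi(z_j)|\le3\eta$ for $j>i$ and
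$|y_j-y_j'-\psi(z_j)|\le3\eta$ for $j\le i$.
\item Choose $w_{i+1}$ and increase $i$ by one. We require
$|y_j'-y_j|\le3\eta$ for $j\ne i+1$, and collect the reward
$U_{i+1}(y_{i+1}+y_{i+1}',w_{i+1})$.
\end{itemize}
The graph of moves is acyclic. We find a path of greatest reward from the
initial state, in which everything is zero, to a state with $i=m$ and $y=0$.

Every such path defines a selection. Summing the constraints on coordinate $j$
before and after $z_j$ is passed shows that the first argument of $U_j$ is
within $4\eta(m+M)$ of $F(z_j)$. Conversely, take any selection and sort its
components together with the $z_j$ by location. By Lemma \ref{lem:net}, the
true vector at each stage is within $\eta$ of a member of $\mathcal Y$, and
these members form a path. The lemma follows when $\eta$ is small enough.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
(i) Let the $z_j$ be the distinct observations, with multiplicities $n_j$, and
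put $\kappa=\eps/(20n)$. Since $\phi$ is bounded below on some interval, there
is a component of scale at least $R$ whose density is at least $1/(CR)$ on
$[-R,R]$. This is the extra component. With weight $\kappa$, it contributes at
least $\tau=\kappa/(CR)$ at every observation.

By a grid search, find rational $t_*$ and $h$ with
$(1-\kappa)\sup\phi/c\le h\le\phi(t_*)/c$. A reserved weight $w_j$ will be
given to the component with $b=c$ and $a=z_j-ct_*$, which then contributes at
least $w_jh$ at $z_j$. Set
$$
 U_j(y,w)=n_j\log\{\tau+\max(y,0)+wh\}.
$$

By (\ref{eq:der}), a polynomial $P$ can be chosen with two properties. A
component with $\max(|a|,b)>P$ has density at most $\kappa\tau$ on $[-R,R]$. A
component with $b<1/P$ has density at most $\kappa\tau$ at all $z_j$ except
one nearest to $a$.

Take any $\theta\in\Theta(M,c)$. Delete its components of the first kind.
Transfer the weight of each remaining component of the second kind to the
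reserve at its nearest $z_j$. For the other components, round $a$ and $b$
upwards on fine grids of polynomial size, where the grid for $a$ contains
every $z_j$. This preserves the truth or falsity of each relation $a\le z_j$.
By right continuity and (\ref{eq:der}), it therefore changes the density of a
component at $z_j$ by at most $\kappa\tau$ if the grids are fine enough.
Finally round all weights upwards to multiples of $1/W$, where $W\ge M/\kappa$.

Let $\mathcal D$ consist of the weighted grid components with
$b\ge\max(c,1/P)$. We have obtained a selection of weight at most $1+\kappa$
such that
$$
 \tau+F(z_j)+w_jh\ge(1-\kappa)f(z_j;\theta)\qquad\text{for all }j.
$$
Its value is at least $\ell_n(\theta)-2n\kappa$. Now apply Lemma \ref{lem:dp}
with weight bound $1+\kappa$, add the extra component, and divide by the total
weight, which is at most $1+2\kappa$. The loss is at most
$4n\kappa+\eps/4<\eps$.

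(ii) For a density $f$ we have $\|f-g\|_1=1+\int g-2\int\min(f,g)$. Also
$g\le R$, and (\ref{eq:der}) gives
$\int\min(\phi_{a,b},R)\le C(Rb)^{\beta/(1+\beta)}$. So for a polynomial $P$,
deleting the components with $b<1/P$ or $\max(|a|,b)>P$ lowers $\int\min(f,g)$
by at most $\eps/20$.

Combinations $F$ of the remaining kind of component have polynomial total
variation, and so has $g$. Hence $\int\min(F,g)$ is uniformly within $\eps/40$
of a Riemann sum over polynomially many points $z_j$ with a common spacing
$\omega$. Round the parameters as in (i), at a cost of at most $\eps/20$. Apply
Lemma \ref{lem:dp}, with $P$ enlarged to bound the spread of the $z_j$, to
$U_j(y,w)=\omega\min(y,g(z_j))$ and the weight bound $1+\eps/20$. Normalize the
resulting $F$, which costs at most $\eps/20$; if $F=0$, return any component.
The total loss in $\int\min(f,g)$ is less than $\eps/2$.
\end{proof}

\section{Appendix: Proof of the hardness}
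\label{app:lower}

Here $s\ge2$. We pass in turn from a colouring problem to triangles, to
measures in the plane, to a mixture density, and to data. Constants, including
those in $O(\cdot)$, depend only on $\phi$, $d$ and $B$.

\subsection{Three decompositions with a known average}

A \emph{decomposition} of a graph is a partition of its edges into triangles.

\begin{lem}\label{lem:tri}
From a graph $\Lambda$ one can construct in polynomial time a simple
tripartite graph $\Gamma_0$ and weights $\chi(T)\in\{0,\frac13,\frac23\}$ on
its triangles, with the following properties.
\begin{enumerate}
\item[(a)] The weights of the triangles on any edge sum to one.
\item[(b)] If $\Gamma_0$ has a decomposition, then $\Lambda$ is 3-colourable.
\item[(c)] If $\Lambda$ is 3-colourable, there are decompositions
$D_0,D_1,D_2$ such that each triangle $T$ belongs to exactly $3\chi(T)$ of
them.
\end{enumerate}
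\end{lem}

\begin{proof}
Colourings correspond to the $0$--$1$ solutions of
$$
 y_{v,0}+y_{v,1}+y_{v,2}=1,\qquad y_{u,j}+y_{v,j}+y_{uv,j}=1,
$$
where $v$ runs over vertices, $uv$ over edges and $j$ over $\mathbb Z_3$.
Shifting the colours cyclically gives three solutions, and each variable
equals $1$ in exactly one of them.

A \emph{cap} is the following graph. Its vertices are
$(i,j)\in\mathbb Z_6\times\{0,\ldots,8\}$, and $(i,j)$ lies in part $i-j$
modulo $3$. Its edges are those of the white triangles
$\{(i,j),(i+1,j),(i,j+1)\}$ and the black triangles
$\{(i+1,j),(i,j+1),(i+1,j+1)\}$, for $j<8$. We identify $(0,8)$ with $(3,8)$.
The top ring then becomes two more triangles, which we call white. The only
paths of length at most three between the identified vertices run along that
ring, so there are no other triangles. Every edge lies in one white triangle,
and every edge off the bottom ring also lies in one black triangle. Mark one
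black triangle between levels $2$ and $3$, and one white triangle between
levels $5$ and $6$.

Take a cap for each occurrence of a variable in an equation. Glue the three
caps of each equation along their bottom rings. If a variable occurs more than
once, order its caps cyclically, and glue the marked black triangle of each to
the marked white triangle of the next, respecting the parts. This is
$\Gamma_0$. Within a cap, the glued sets are induced subgraphs with no edges
between them, so gluing creates no new triangle. Put $\chi=0$ on glued
triangles, $\chi=1/3$ on the other white ones, and $\chi=2/3$ on the other
black ones. Then (a) holds.

The unglued triangles of a cap are connected through unshared edges, and each
such edge lies in exactly one triangle of each colour. So a decomposition uses
all unglued triangles of one colour in the cap and none of the other. Call
this the colour of the cap. The bottom ring forces exactly one cap of each
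equation to be white. A white cap cannot be followed cyclically by a black
one, since the edges of their common triangle would be covered twice. Hence
all caps of a variable have the same colour, and reading white as $1$ solves
the equations. This proves (b).

Conversely, any solution gives a decomposition into unglued triangles by the
same rule. The three shifted solutions give (c).
\end{proof}

Let $\Gamma$ be the disjoint union of $q$ copies of $\Gamma_0$, where $q$ will
be chosen later, and let $m$ be its number of edges. The weights $\chi$ and
the decompositions $D_j$ extend to $\Gamma$.

\subsection{Measures in the plane}

Define $t_i$ by $\xi_i=(1-t_i)\xi_1+t_i\xi_2$, and put
$\pi_i(u,v)=(1-t_i)u+t_iv$. Thus $\pi_1$ and $\pi_2$ are the coordinate maps,
and $t_i\notin\{0,1\}$ for $i\ge3$. Fix an integer $K\ge r_s$ with
$K+1\ge2(2r_2+1)(5+2/\beta)$.

We need two finite sets. The set $\mathcal T$ consists of $1/2$ and all $t$
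for which $\xi_l=(1-t)\xi_{l'}+t\xi_{l''}$ with $l,l',l''$ distinct. The set
$\mathcal K$ consists of $\pm1$ and all numbers
$$
 \pm\frac{J_{i'}J_{l'}}{J_iJ_l}\,b^{\,r_l-r_{l'}},\qquad
 i,i'\in\{1,2\},\quad l\ne l',\quad
 b\in\Bigl\{1,\frac{|\xi_1-\xi_2|}{|\xi_l-\xi_{l'}|}\Bigr\}.
$$

A \emph{marker} is a pair $p=(e,k)$, where $e$ is an edge of $\Gamma$ and $k$
belongs to a fixed finite set of \emph{layers}, defined in the next proof. Let
$V$ be the number of markers. Three markers \emph{form a triangle} if they
have the same layer and their edges form a triangle. With $X,Y,Z$ the parts of
$\Gamma$, a marker has \emph{side} $2$ if its edge joins $X$ to $Z$, and side
$1$ otherwise.

\begin{lem}\label{lem:plane}
Let the integer $N$ be a sufficiently large polynomial in $m$. One can
construct in polynomial time a coordinate $u_p$ and a mass $w_p>0$ for each
marker, and a finitely supported probability measure $G$ on $[-N,N]^2$, with
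the following properties.
\begin{enumerate}
\item[(a)] For $i=1,2$, the $i$th marginal of $G$ consists of the masses $w_p$
at the points $u_p$, for $p$ of side $i$.
\item[(b)] There is a constant $c_1>0$ such that
$|u_p-(1-t)u_{p'}-tu_{p''}|\ge c_1$ whenever $t\in\mathcal T$ and $p,p',p''$
have the same side and are not all equal. In particular, distinct markers of
one side have coordinates at least $c_1$ apart.
\item[(c)] For one, two or three distinct markers and any coefficients
$\kappa_p\in\mathcal K$, we have $|\sum_p\kappa_pw_p|\ge N^{-1/2}$, unless the
markers form a triangle.
\item[(d)] If $\Lambda$ is 3-colourable, there is a probability measure $G_*$
on $[-N,N]^2$ with at most $2V/3$ atoms that has the same moments as $G$ up to
degree $K$, and the same image as $G$ under each of $\pi_1,\ldots,\pi_s$.
\end{enumerate}
The coordinates are real numbers computable as in Condition 2.
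\end{lem}

\begin{proof}
\emph{Layers.} Let $I=\{0,3,4,\ldots,s\}$. Put $\mathbf e_0=(1,1)$ and
$\mathbf e_i=(t_i,t_i-1)$ for $i\ge3$. Both coordinates of each $\mathbf e_i$
are nonzero, and $\pi_i(\mathbf e_i)=0$ for $i\ge3$.

A \emph{rule} is a probability measure on $K+4$ points of $\mathbb R$ whose
moments up to degree $K$ are those of the uniform distribution on
$\{1,\ldots,K+4\}$. Near that distribution, the nodes and any three weights
can be varied freely, since a Vandermonde system determines the other $K+1$
weights. For each $i\in I$ choose three rules, labelled by $\mathbb Z_3$. A
layer $k$ is a choice, for each $i\in I$, of one node $z_i$ of one of these
three rules. Let $\mathbf s_k=\sum_iz_i\mathbf e_i$, let $\omega_k$ be the
product of the weights of the chosen nodes, and let $j(k)\in\mathbb Z_3$ be
the sum of their labels.

We choose rational nodes so that both coordinates of
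$\mathbf s_k-(1-t)\mathbf s_{k'}-t\mathbf s_{k''}$ are nonzero whenever
$t\in\mathcal T$ and $k,k',k''$ are not all equal. This is possible because
some node occurs in exactly one of the three terms, so each coordinate is a
nonzero linear form in the nodes. We then choose positive rational weights so
that
\begin{equation}\label{eq:gen}
 \sum_k\kappa_k\omega_k\ne0
 \quad\text{for one, two or three distinct layers and }\kappa_k\in\mathcal K .
\end{equation}
Each such sum is a combination of distinct monomials in weights that can be
varied freely, so a generic choice works. All these choices depend only on the
kernel.

\emph{Edges.} Give each vertex $v$ an integer $\lambda_v$, with the values on
$X$ above those on $Y$, and those on $Y$ above those on $Z$. For $e=uv$ put
$\lambda_e=|\lambda_u-\lambda_v|$, which is a linear form in the vertex
values. Consider the form
$\sum_{p=(e,k)}\kappa_p\omega_k\lambda_e$ for at most three distinct markers.
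If their edges all coincide, it is nonzero by (\ref{eq:gen}). If their edges
neither all coincide nor form a triangle, it is nonzero because some edge
occurs once and the distinct edge forms are linearly independent. If their
edges form a triangle, it can vanish identically only if the three numbers
$|\kappa_p\omega_k|$ are equal, and then the layers coincide by
(\ref{eq:gen}).

The nonzero coefficients of these $O(m^3)$ forms belong to a fixed finite set.
Choose the $\lambda_v$ one at a time in increasing order. When the last
variable of a nonzero form is chosen, only $O(1)$ integers make its absolute
value less than $1$. So polynomially bounded values make every nonzero form at
least $1$ in absolute value.

In the same way, choose polynomially bounded integers $\mu_e$ such that
$|\mu_e-(1-t)\mu_{e'}-t\mu_{e''}|$ exceeds a large constant whenever
$t\in\mathcal T$ and the three edges are not all equal. For $p=(e,k)$ of side
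$i$, put $u_p=\mu_e+\pi_i(\mathbf s_k)$. Then (b) holds: by the choice of the
nodes if the three edges are equal, and by the choice of the $\mu_e$
otherwise.

\emph{Measures.} For a triangle $T=xyz$ with $x\in X$, $y\in Y$ and $z\in Z$,
let $H_T$ put mass $\lambda_{xy}$ at $(\mu_{xy},\mu_{xz})$ and mass
$\lambda_{yz}$ at $(\mu_{yz},\mu_{xz})$. Note that
$\lambda_{xy}+\lambda_{yz}=\lambda_{xz}$. Put $H=\sum_T\chi(T)H_T$ and
$$
 G=Q^{-1}\sum_k\omega_k\,H(\cdot-\mathbf s_k),
$$
where the normalizing constant $Q$ is polynomially bounded. By Lemma
\ref{lem:tri}(a), property (a) holds with $w_{(e,k)}=\omega_k\lambda_e/Q$.
Property (c) holds once $N\ge Q^2$.

If $\Lambda$ is 3-colourable, put $H_j=\sum_{T\in D_j}H_T$ and
$$
 G_*=Q^{-1}\sum_k\omega_k\,H_{j(k)}(\cdot-\mathbf s_k).
$$
Each $H_j$ has $2m/3$ atoms and the same marginals as $H$, and
$H_0+H_1+H_2=3H$. This gives the number of atoms and settles $\pi_1$ and
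$\pi_2$.

Let $\psi$ be a polynomial of degree at most $K$, and fix all nodes of a layer
except $z_0$. The average of $\psi(\cdot+\mathbf s_k)$ over the nodes $z_0$ of
one rule is the same function for all three rules. As the rule varies, $j(k)$
runs through $\mathbb Z_3$, and $\sum_j(H_j-H)=0$. Hence
$\int\psi\,d(G_*-G)=0$. For $i\ge3$ the same argument, with $z_i$ in place of
$z_0$, applies to any function $\psi$ of $\pi_i$, because such a function is
constant in the direction $\mathbf e_i$.
\end{proof}

\subsection{The target density}

Take $\nu=2$ for the likelihood problem and $\nu=1$ for the $L_1$ problem. Put
$A=20r_2+30$ and
$$
 \delta_1=N^{-A(\nu r_2+1)},\quad \delta_2=N^{-A(\nu r_1+1)},\quad
 \delta=\delta_1^{\nu r_1+1}=\delta_2^{\nu r_2+1},\quad
 \zeta=\delta N^{-A/2}.
$$
These two widths make $\xi_1$ and $\xi_2$ equally visible even when their
orders differ. We have $\delta_2\le N^{-A}$. If $r_1=r_2$ then
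$\delta_1=\delta_2$, and otherwise $\delta_1/\delta_2\le N^{-A}$. Set
$\delta_i=\delta_2$ for $i\ge3$. From now on $N$ is assumed to be large in
comparison with all constants.

For $(u,v)\in[-N,N]^2$, let $\psi_{u,v}$ be the component whose first two
singular points are $\xi_1+\delta_1u$ and $\xi_2+\delta_2v$. Its parameter
$(a,b)$ is affine in $(u,v)$ and equals $(0,1)+O(N\delta_2)$. Its $i$th
singular point is
$$
 x_i(u,v)=\xi_i+(1-t_i)\delta_1u+t_i\delta_2v .
$$
This lies in the window $W_i=\{x:|x-\xi_i|\le CN\delta_i\}$, and the windows
are disjoint.

Fix a component $\psi_0$ of scale at least $1$ that is smooth and bounded away
from zero near all the $\xi_i$. Define
$$
 g=\tfrac12\psi_0+\tfrac12\int\psi_{u,v}\,dG,\qquad
 f_*=\tfrac12\psi_0+\tfrac12\int\psi_{u,v}\,dG_*,\qquad M=\tfrac23V+1 .
$$
The density $g$ can be computed from $\Lambda$. When $\Lambda$ is
3-colourable, $f_*$ exists and has its parameter in $\Theta(M,1/2)$.

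\begin{lem}\label{lem:close}
Let $\Lambda$ be 3-colourable. Outside the windows,
$$
 |f_*(x)-g(x)|\le C\delta^{5+2/\beta}(1+|x|)^{-1-\beta}.
$$
On each window, $|f_*-g|\le C/N$ and $\int_{W_i}|f_*-g|^\nu\le\zeta$.
\end{lem}

\begin{proof}
For $x$ outside the windows, expand $\phi_{a,b}(x)$ about $(a,b)=(0,1)$ to
degree $K$. The polynomial part integrates to zero against $G_*-G$. By
Condition 1, the remainder is at most $C(N\delta_2)^{K+1}(1+|x|)^{-1-\beta}$,
and $(N\delta_2)^{K+1}\le\delta_2^{(K+1)/2}\le\delta^{5+2/\beta}$.

Near $\xi_i$, the kernel is a $C^{K+1}$ function plus a linear combination of
$(t-\xi_i)_+^k$ for $r_i\le k\le K+1$. Here $t_+^0$ is the indicator of
$t\ge0$. The $C^{K+1}$ part is handled as before. On $W_i$, the other part
contributes
$$
 \frac{J_i}{r_i!}\bigl(x-x_i(u,v)\bigr)_+^{r_i}
 +O\bigl((N\delta_i)^{r_i}N\delta_2\bigr)
$$
to $\psi_{u,v}(x)$. If $i\le2$ or $\delta_1=\delta_2$, the leading term is a
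function of $\pi_i(u,v)$, so it integrates to zero. Otherwise
$r_i\ge r_2\ge1$, and replacing $x_i(u,v)$ by $\xi_i+t_i\delta_2v$ changes the
leading term by $O((N\delta_2)^{r_i}\delta_1/\delta_2)$. The new term depends
only on $v$, and it integrates to zero. In all cases
$$
 |f_*-g|\le C(N\delta_i)^{r_i}N^{1-A}+C\delta^{5+2/\beta}
 \qquad\text{on }W_i .
$$
Both claims follow, since $(N\delta_i)^{\nu r_i+1}\le N^{\nu r_2+1}\delta$ for
every $i$.
\end{proof}

\subsection{Reading triangles from an arbitrary fit}

For a marker $p$ of side $i$, put $x_p=\xi_i+\delta_iu_p$. The next lemma
makes no assumption on the locations, scales or weights of the fitted mixture.

\begin{lem}\label{lem:decode}
Let $f$ be a mixture with at most $2V/3+E$ components, where $E\ge0$. Suppose
that, for $i=1,2$ and every marker $p$ of side $i$,
\begin{equation}\label{eq:local}
 \int_{|x-x_p|\le\delta_i}|f-g|\le\delta_i^{r_i+1}N^{-A/5}.
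\end{equation}
Then from the parameters of $f$ one can find, in polynomial time, disjoint
triples of markers that form triangles and cover all but at most $12E$
markers.
\end{lem}

\begin{proof}
Put $\rho_i=\delta_i/N$. A component \emph{touches} a marker $p$ of side $i$
if one of its singular points is within $\rho_i$ of $x_p$. It does not touch
$p$ if all of them are farther than $2\rho_i$. Intermediate cases may be
decided either way, so the relation can be computed.

\emph{Step 1: a component touches at most two markers.} By Lemma
\ref{lem:plane}(b), distinct markers are touched through distinct singular
points. Three singular points of a component satisfy an affine relation with
$t\in\mathcal T$, so the same property forbids three markers of one side. If a
component touches two markers of side $i$, then
$\delta_i/C\le b\le CN\delta_i$, and it cannot reach the other side. If it
touches one marker of each side, through $\xi_l$ and $\xi_{l'}$, then
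\begin{equation}\label{eq:wide}
 b=|\xi_1-\xi_2|/|\xi_l-\xi_{l'}|+O(N\delta_2).
\end{equation}

Form a multigraph on the markers. A component that touches two markers is a
link, and one that touches a single marker is a loop. By a \emph{tree} we mean
a connected piece of this multigraph with no loop and no cycle. A link at a
marker of side $i$ has $b\ge\delta_i/C$, so just one of its singular points is
within $2\rho_i$ of that marker's point $x_p$.

\emph{Step 2: a local identity.} Let $p$ be a marker of side $i$ in a tree
with at most three vertices, and write $r=r_i$. At most two components touch
$p$, and they are links. Choose
$h\in\{\rho_i/N,\rho_i/N^2,\rho_i/N^3\}$ so that neither of their nearby
singular points has distance from $x_p$ in $(h/N,h]$. Call a link
\emph{active} at $p$ if this distance is at most $h/N$. For an active link
$\alpha\phi_{a,b}$ that touches $p$ through $\xi_l$, call $r_l$ its order at
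$p$, and put
$$
 Y=\alpha J_l\,b^{-1-r_l}h^{r_l-r}.
$$

Substitute $x=x_p+ht$, divide by $h^r$, and work in $L_1[-1,1]$ modulo
polynomials of degree less than $S$, where $S>r_s$ is a large constant. For a
component that does not touch $p$ we have $b+|x-a|\ge\rho_i/C$ on this
interval. The same holds for a link, because of its scale. By (\ref{eq:der}),
the Taylor remainders of order $S$, taken separately on the two sides of an
active singular point, therefore total at most $CN^{-S}\rho_i^{-1}h^{-r}$.
This is $O(1/N)$ when $S$ is large enough.

So the components that are not active contribute $O(1/N)$ in all. Since
$h/b=O(1/N)$, an active link contributes $Y\{t_+^{r_l}/r_l!+O(1/N)\}$. By
Lemma \ref{lem:plane}(a) and (b), the density $g$ becomes
$\frac12J_iw_p\,t_+^r/r!+O(1/N)$. By (\ref{eq:local}) and
$h\ge\delta_iN^{-4}$, the difference $f-g$ has norm at most
$N^{4(r+1)-A/5}\le1/N$.

The functions $t_+^k$, $0\le k\le r_s$, are linearly independent modulo
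polynomials. Comparing their coefficients gives, for each $k$,
\begin{equation}\label{eq:coef}
 \Bigl|\sum_{\text{active, order }k}Y-\tfrac12J_iw_p\mathbf 1\{k=r\}\Bigr|
 \le\frac CN\Bigl(1+\sum_{\text{active}}|Y|\Bigr).
\end{equation}

\emph{Step 3: small trees.} By Lemma \ref{lem:plane}(c),
$N^{-1/2}\le w_p\le1$. So (\ref{eq:coef}) excludes a tree with one vertex.

Let $p'$ be a leaf, of side $i'$, in a tree with two or three vertices. Let
its link touch it through $\xi_l$. By (\ref{eq:coef}) this link is active and
has $Y=O(1)$. Using (\ref{eq:coef}) again, we get $r_l=r_{i'}$ and
$$
 \alpha J_l\,b^{-1-r_l}=\tfrac12J_{i'}w_{p'}+O(1/N).
$$
Let $p$, of side $i$, be the other end of the link, and suppose that the link
is active there through $\xi_{l'}$. Its coefficient at $p$ is
$$
 Y=\bigl\{\tfrac12J_{i'}w_{p'}+O(1/N)\bigr\}
 \frac{J_{l'}}{J_l}\,b^{\,r_l-r_{l'}}h^{r_{l'}-r_i}.
$$
If $i=i'$, the last two factors equal $(h/b)^{r_{l'}-r_i}$. If $i\ne i'$, then
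$b$ is given by (\ref{eq:wide}). There are three cases.
\begin{itemize}
\item If $r_{l'}>r_i$, then $Y=O(1/N)$.
\item If $r_{l'}=r_i$, then $Y=\frac12J_i\kappa w_{p'}+O(1/N)$ for some
$\kappa\in\mathcal K$.
\item If $r_{l'}<r_i$, then $l'=1$ by the numbering of the singular points,
and $Y$ has the sign of $J_1$.
\end{itemize}

Take $p$ to be the middle vertex of a three-vertex tree, or either vertex of a
two-vertex tree. Every link at $p$ then comes from a leaf. Terms of the third
kind cannot cancel, so if there are any, (\ref{eq:coef}) with $k=r_1$ shows
that they are $O(1/N)$. Thus $\sum|Y|=O(1)$, and (\ref{eq:coef}) with $k=r_i$
gives
$$
 w_p=\sum_{p'}\kappa_{p'}w_{p'}+O(1/N),\qquad\kappa_{p'}\in\mathcal K,
$$
where the sum is over some of the neighbours of $p$. By Lemma
\ref{lem:plane}(c), the tree has three vertices and they form a triangle.

\emph{Step 4: counting.} Let $T_3$ be the number of trees with three vertices
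and $T'$ the number of larger trees. Every other connected piece has at least
as many links and loops as vertices. Hence $T_3+T'\ge V-(2V/3+E)$. Also
$3T_3+4T'\le V$. These inequalities give $T_3\ge V/3-4E$, and the three-vertex
trees are the required triples.
\end{proof}

We now fix $q$. The outputs allowed in Theorem \ref{thm:lower} correspond to
$E=1+M^d$. Since $M$ is at most a constant times $q$ times the size of
$\Gamma_0$, a polynomially large $q$ satisfies $q>12E$. Under
(\ref{eq:local}), the triples of Lemma \ref{lem:decode} then decompose at
least one whole copy of $\Gamma_0$.

The reduction will answer ``colourable'' exactly when the three-vertex trees
of the fitted mixture exhibit such a decomposition. By Lemma
\ref{lem:tri}(b), this answer is never wrong. It remains to construct an input
for which every admissible output satisfies (\ref{eq:local}) whenever
$\Lambda$ is 3-colourable.

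\subsection{The histogram and the observations}
\label{app:end}

Put $\tau=\delta^{3+2/\beta}$. Since $g(x)\le C(1+|x|)^{-1-\beta}$, the set
$\{g\ge\tau\}$ lies within a polynomial distance of the origin, and
$$
 \int_{\{g\le3\tau\}}g\le C\tau^{\beta/(1+\beta)}=o(\delta^2).
$$
The density $g$ has polynomially many singular points and a bounded derivative
between them. Take equal bins whose width is a sufficiently high power of
$\delta$. Discard those that contain or adjoin a singular point, and those on
which the computed average of $g$ is below $2\tau$. Round the remaining masses
and normalize. This yields in polynomial time a histogram density $\tilde g$ of
polynomial spread, whose bin masses have a polynomial common denominator, such
that
\begin{equation}\label{eq:hist}
 g\ge\tau\quad\text{and}\quad|\tilde g/g-1|\le\delta^2
 \qquad\text{on }\Omega=\{\tilde g>0\}.
\end{equation}
It follows that $\int_{\Omega^c}g\le\delta^2$ and
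$\|\tilde g-g\|_1\le2\delta^2$. In the estimates below, $\Lambda$ is assumed
to be 3-colourable.

\begin{proof}[Proof of Theorem \ref{thm:lower}(ii) and of the rest of
Proposition \ref{prop:stat}]
Take $\nu=1$, the histogram $\tilde g$, and $\eps=\zeta$. Lemma
\ref{lem:close} gives $\|f_*-\tilde g\|_1\le C\zeta$. So any admissible output
$f$ satisfies
$$
 \|f-g\|_1\le C\zeta=C\delta_i^{r_i+1}N^{-A/2},\qquad i=1,2,
$$
which implies (\ref{eq:local}).

For the proposition, draw the sample from $f_0=\tilde g$; its digits can be
generated from random bits as they are needed. The locations, scales and
inverse scales of $f_*$ are bounded by a constant $R$, so $\Delta\le C\zeta$.
The same argument then succeeds with probability at least $0.9$.
\end{proof}

For the likelihood, take $\nu=2$. Let $n$ be a multiple of the common
denominator, of the size of a sufficiently high power of $N$. Divide each bin
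of $\Omega$ into cells of $\tilde g$-mass $1/n$, and let the observations
$x_1,\ldots,x_n$ be their midpoints. The cell lengths lie between $1/(Cn)$ and
$2/(n\tau)$. So the spread is at most $n^2$, and $M\le n$. Write
$\mathrm H^2(f,g)=\int(\sqrt f-\sqrt g)^2$.

The last lemma treats the few observations near narrow components separately,
as Tanaka and Takemura (2005) do.

\begin{lem}\label{lem:lik}
Every mixture $f$ with at most $2M$ components and scales at least
$\exp(-n^d)$ satisfies
$$
 \frac1n\sum_{j=1}^n\log\frac{f(x_j)}{\tilde g(x_j)}
 \le-\mathrm H^2(f,\tilde g)+\zeta .
$$
\end{lem}

\begin{proof}
Call a component narrow if $b<n^{-1/2}$. Put $D=n^{-\beta/(4+4\beta)}$, and
call an observation exceptional if it is within $D$ of the location of a
narrow component. There are at most $CMnD$ exceptional observations.

By (\ref{eq:der}), $f(x_j)\le Cn$ except at the $O(M)$ observations within
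$1/n$ of a location, and at those $f(x_j)\le C\exp(n^d)$. Also
$\tilde g(x_j)\ge1/n$. So the exceptional observations contribute at most
$CM(D\log n+n^{d-1})$ to the left side.

Let $\bar f$ equal $f(x_j)$ on the cell of each unexceptional $x_j$, and zero
elsewhere. At such an $x_j$, the narrow components contribute at most
$Cn^{-\beta/2}D^{-1-\beta}=Cn^{-\beta/4}$. The other components together have
total variation at most $C\sqrt n$. Hence
$$
 \int(\bar f-f)_+\le C|\Omega|n^{-\beta/4}+C\tau^{-1}n^{-1/2}=:\eta .
$$
By $\log y\le2(\sqrt y-1)$ and the Cauchy--Schwarz inequality, the
unexceptional observations contribute at most
$$
 2\int\sqrt{\bar f\tilde g}-2+CMD
 \le-\mathrm H^2(f,\tilde g)+2\sqrt\eta+CMD .
$$
Each error term is at most a fixed power of $N$ times a negative power of $n$.
Their sum is therefore below $\zeta$ for our choice of $n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}(i)]
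The component $\psi_0$ bounds $g$ away from zero on the windows. Hence Lemma
\ref{lem:close} and (\ref{eq:hist}) give
$$
 f_*\ge\tilde g/2\ \text{ on }\Omega,\qquad
 \int_{\Omega^c}f_*\le C\delta^2,\qquad
 \int_\Omega\frac{(f_*-\tilde g)^2}{\tilde g}\le C\zeta .
$$
Since $\log y\ge(y-1)-(y-1)^2$ for $y\ge1/2$, we obtain
$\int_\Omega\tilde g\log(f_*/\tilde g)\ge-C\zeta$. The density $f_*$ has total
variation $O(1)$ and is at least $\tau/4$ on $\Omega$. So this integral
differs from the corresponding average over the observations by at most
$C/(n\tau)\le\zeta$.

The parameter of $f_*$ lies in $\Theta(M,1/2)$, and $n^{d-1}\le\zeta$.
Therefore any admissible output $f$ satisfies
$$
 \frac1n\sum_{j=1}^n\log\frac{f(x_j)}{\tilde g(x_j)}\ge-C\zeta .
$$
Lemma \ref{lem:lik} gives $\mathrm H^2(f,\tilde g)\le C\zeta$, and so
$\mathrm H^2(f,g)\le C\zeta$. Finally,
$|f-g|\le(\sqrt f-\sqrt g)^2+2\sqrt g\,|\sqrt f-\sqrt g|$ and $g$ is bounded.
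Thus, for a marker $p$ of side $i$,
$$
 \int_{|x-x_p|\le\delta_i}|f-g|\le C\zeta+C\sqrt{\zeta\delta_i}
 \le C\delta_i^{r_i+1}N^{-A/4}.
$$
This implies (\ref{eq:local}), and the theorem follows.
\end{proof}

\end{document}
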